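# How Much Can Variance Minimization Gain over A2C? A Sharp Law for Policy-Gradient Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient methods reduce variance by subtracting a baseline. It can be trained by the least-squares criterion of advantage actor-critic (A2C), which targets the value function, or by the Empirical Variance (EV) criterion, which targets the variance of the gradient itself. We determine how much the second can gain over the first. For Gaussian policies with horizon $T$ whose per-step Fisher matrices have constant trace and effective rank at least $m\ge5$, the largest gain over all environments is $e^{O(1/m)}T^{\kappa}$, where $\kappa$ is the positive root of $2\kappa^2+(m-2)\kappa=1$. The gain is of order $T^{\kappa}\log T$ for $m=4$, of order $T$ for $m=3$, and unbounded for $m\le2$. Thus the value function is a nearly optimal baseline in every environment exactly when $m\gg\log T$. The guarantee extends to arbitrary baseline classes and, up to a term proportional to the variance of the return, to non-Gaussian and discrete policies.

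## 1 Introduction

In reinforcement learning an agent looks for a policy that maximizes the expected sum of rewards. Policy-gradient methods do this by stochastic ascent, starting from the REINFORCE estimate [1]. This estimate is noisy, and the standard remedy is to subtract a baseline from the observed returns. The usual baseline is the value function, fitted by least squares as in A2C [2].

The value function does not minimize the variance. Optimal baselines were studied by Weaver and Tao [3] and by Greensmith, Bartlett and Baxter [4], who expressed the excess variance of a baseline as a weighted squared distance to the optimal one. Keane and Gao [5] found the optimal baseline for the whole trajectory. They showed that it can be arbitrarily better than the value function, and that the value function is optimal for a single transition whose score has constant norm. Recent examples show that exact value functions can remove none of the removable variance [6], or can increase the variance [7]. In experiments, however, the value function is often hard to beat [5, 8].

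Kaledin, Golubev and Belomestny [9] trained baselines by minimizing the empirical variance directly. They bounded the EV objective above by the A2C objective. They also observed that EV reduces variance far more than A2C on some benchmarks and no more on others. Their work raises the converse question: how far from minimal can the variance be when the baseline is trained by least squares? Keane and Gao likewise ask when the value function is close to optimal. We know of no earlier multiplicative guarantee for the multi-step estimator that holds uniformly over environments.

### 1.1 Main Contributions

- We prove that for Gaussian policies no baseline beats the value function by more than an explicit factor. The factor does not depend on the dynamics, the rewards or the number of parameters (Theorem 1).
- We find the exact order of the worst case for every integer effective rank. The leading constant is asymptotically exact for large rank (Theorem 2).
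- For general policies we prove an inequality that ties the A2C variance to the optimal variance and the variance of the return (Theorem 3).
- We deduce that the two criteria are equivalent over any class of baselines, up to essentially the same factor (Proposition 4).

## 2 Baselines and Training Criteria

### 2.1 Preliminaries

Consider a Markov Decision Problem (MDP) with horizon $T$, discount $\gamma\in(0,1]$ and bounded rewards $R_t$. The state may include the time. Fix a policy $\pi_\theta$ with $\theta\in\mathbb R^D$. Let $\mathcal F_t$ be the history up to and including the state $S_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Set
$$\psi_t=\nabla_\theta\log\pi_\theta(A_t|S_t),\qquad \Sigma_t=\mathbb E_t[\psi_t\psi_t^\top],\qquad G_t=\sum_{j=t}^{T-1}\gamma^{j-t}R_j,\qquad G=G_0 .$$
As usual, $\mathbb E_t\psi_t=0$.

A *baseline* is any sequence of $\mathcal F_t$-measurable scalars $b_t$ with $\mathbb E[b_t^2\operatorname{Tr}\Sigma_t]<\infty$. This includes state-dependent baselines. The gradient estimate and its variance are
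$$g_b=\sum_{t=0}^{T-1}\gamma^t(G_t-b_t)\psi_t,\qquad \operatorname{Var}(g_b)=\mathbb E|g_b-\nabla J|^2,$$
where $\nabla J=\mathbb E g_b$ does not depend on $b$. The value baseline is $V_t=\mathbb E_tG_t$.

### 2.2 The Two Criteria

We compare the criteria at the population level. EV minimizes $\operatorname{Var}(g_b)$. A2C, with its natural weights, minimizes
$$\mathcal L(b)=\mathbb E\sum_{t=0}^{T-1}\gamma^{2t}\operatorname{Tr}\Sigma_t\,(G_t-b_t)^2 .$$
With or without the weights, the unconstrained minimizer is $V$.

## 3 Theoretical Guarantees

All proofs are in the Supplementary Materials. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

### 3.1 Gaussian Policies

**Assumption 1 (effective rank).** Almost surely $\operatorname{Tr}\Sigma_t\ge r\|\Sigma_t\|_{\rm op}$ for all $t$.

**Assumption 2 (Gaussian scores).** Given $\mathcal F_t$, the score $\psi_t$ is Gaussian. There are constants $a>0$ and $\Lambda\ge1$ with $a\le\operatorname{Tr}\Sigma_t\le\Lambda a$ for all $t$.

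Let
$$\kappa=\kappa(r)=\frac{\sqrt{(r-2)^2+8}-(r-2)}4,\qquad\text{so that}\qquad \kappa(2\kappa+r-2)=1 .$$
For $r>2$ we have $\kappa<1/(r-2)$.

**Theorem 1.** *Under Assumptions 1 and 2 with $r\ge5$, every baseline satisfies*
$$\operatorname{Var}(g_V)\le C_r\,(\Lambda T)^{\kappa}\operatorname{Var}(g_b),$$
*where*
$$C_r=(1+\kappa)\,\frac{r\,\big(r-2+(1+2\kappa)^4\big)}{\big(r-2-(1+2\kappa)^2\big)^2}\Big(\frac{r+4\kappa}{r-2}\Big)^{\kappa}=1+O(1/r).$$

For example, if $r=17$, $\Lambda=1$ and $T=1000$, no baseline in any environment gains more than a factor $2.6$.

For an integer $m$, let $\Gamma_m(T)$ be the smallest $\Gamma$ such that $\operatorname{Var}(g_V)\le\Gamma\operatorname{Var}(g_b)$ for all baselines, in all problems satisfying Assumptions 1 and 2 with $r=m$ and $\Lambda=1$.

**Theorem 2.** *For all $T\ge1$,*
$$\Gamma_1(T)=\Gamma_2(T)=\infty,\qquad \Gamma_3(T)\asymp T,\qquad \Gamma_4(T)\asymp T^{(\sqrt3-1)/2}\log(1+T),$$
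$$e^{-C/m}\,T^{\kappa(m)}\le\Gamma_m(T)\le e^{C/m}\,T^{\kappa(m)}\qquad(m\ge5).$$
*The lower bounds hold already for the policy $N(\theta,I_m)$, deterministic transitions, rewards in $[0,1]$ and state-dependent baselines.*

In particular, if $m\to\infty$ and $(\log T)/m\to x$, then $\Gamma_m(T)\to e^x$.

### 3.2 General Policies

**Assumption 3.** Almost surely $\mathbb E_t|\psi_t|^6\le L^4\operatorname{Tr}\Sigma_t$ for all $t$, and $\sum_t\operatorname{Tr}\Sigma_t\le\mathcal I$.

**Theorem 3.** *Under Assumptions 1 and 3 with $r\ge5$, for every baseline and every $\lambda\ge L^2$,*
$$\operatorname{Var}(g_V)\le\Big(1+\frac Cr+\frac{CL}{\sqrt\lambda}\Big)\Big(1+\frac{\mathcal I}\lambda\Big)^{\kappa}\big(\operatorname{Var}(g_b)+\lambda\operatorname{Var}(G)\big).$$

This relates gradient variance to reward variance, a connection raised as an open question in [9]. If $\operatorname{Var}(g_b)\ge L^2\operatorname{Var}(G)>0$, the choice $\lambda=\operatorname{Var}(g_b)/\operatorname{Var}(G)$ gives
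$$\frac{\operatorname{Var}(g_V)}{\operatorname{Var}(g_b)}\lesssim\Big(1+\frac{\mathcal I\operatorname{Var}(G)}{\operatorname{Var}(g_b)}\Big)^{\kappa}.$$

The term $\lambda\operatorname{Var}(G)$ cannot be dropped. Take $T=2$ and $m$ independent logistic actions per step at $\theta=0$, so that $\psi_t$ is uniform on $\{\pm\frac12\}^m$ and $r=m$. Pay $G=\mathbf 1\{\psi_0+\psi_1=0\}$ at the end. The zero baseline then has variance zero, whereas $g_V=-2^{-m}(\psi_0+\psi_1)$.

### 3.3 Verifying the Assumptions

Scores are Gaussian for every Gaussian policy with a parametrized mean and a fixed covariance. For $N(W\varphi(x),\sigma^2I_m)$ with parameter $W$, the Fisher matrix is $\sigma^{-2}I_m\otimes\varphi\varphi^\top$. Hence $r=m$ and $\Lambda=\sup|\varphi|^2/\inf|\varphi|^2$. Episodes of random length can be padded with an absorbing state, which changes neither estimator.

The condition $|\psi_t|\le C_L$ of [9] gives Assumption 3 with $L=C_L$ and $\mathcal I=TC_L^2$. For a softmax policy with linear logits, the Fisher matrix is $(\operatorname{diag}\pi-\pi\pi^\top)\otimes\varphi\varphi^\top$. Assumption 1 then holds with $r=1/\pi_{\max}-1$, where $\pi_{\max}$ bounds all action probabilities.

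With two actions the rank is one, and no guarantee applies. The large gap between the criteria reported in [9] occurs on CartPole, which has two actions.

### 3.4 Relation between A2C and EV

The value function need not belong to the class over which the baseline is trained.

**Proposition 4.** *Suppose $\operatorname{Var}(g_V)\le\Gamma\operatorname{Var}(g_b)$ for all baselines, with $\Gamma\ge1$. Put $\zeta=\sqrt{1-1/\Gamma}$ and $\widetilde{\mathcal L}(b)=\mathcal L(b)-\mathcal L(V)+\operatorname{Var}(g_V)$. Then*
$$(1-\zeta)\widetilde{\mathcal L}(b)\le\operatorname{Var}(g_b)\le(1+\zeta)\widetilde{\mathcal L}(b).$$
*If $\hat b$ minimizes $\mathcal L$ over an arbitrary class $\mathcal B$, then*
$$\operatorname{Var}(g_{\hat b})\le(1+\zeta)^2\,\Gamma\inf_{b\in\mathcal B}\operatorname{Var}(g_b).$$
*Under Assumption 2 with $\gamma=1$, the unweighted A2C criterion loses at most a further factor $\Lambda$.*

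The classes $\{V,b\}$ show that the worst-case factor is sharp up to $(1+\zeta)^2\le4$.

### 3.5 Origin of the Exponent

Summation by parts writes $g_b$ as a sum of scalar multiples of the cumulative scores $Z_t=\sum_{j<t}\psi_j$. A suitable environment can use these multiples to project early noise repeatedly onto the hyperplanes $Z_t^\perp$, as in Kaczmarz's method [10]. For standard Gaussian scores, each projection removes a fraction of about $|Z_t|^{-2}$ of the squared norm.

The decay is therefore governed by the equation $\frac12\Delta f=|z|^{-2}f$, which is solved by $|z|^{2\kappa}$. Such exponents are classical for Bessel processes [11]. Our upper bounds use the Bellman function method, which goes back to Burkholder [12]. In dimensions 3 and 4, returns of $Z_t$ to a neighbourhood of the origin contribute an extra factor.

## 4 Conclusion

For Gaussian policies, the largest possible advantage of direct variance minimization over least squares is determined by the effective rank and the horizon. It is negligible when the rank is much larger than $\log T$, and unlimited when the rank is at most two.

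These are worst-case statements at a fixed policy. They do not cover action-dependent control variates, bootstrapped returns, or effects of a baseline on training other than through variance [13]. We do not claim that the exponent in Theorem 3 is optimal.

# Supplementary Materials

## 5 Proofs

### 5.1 Reductions and Proof of Proposition 4

**Lemma 5.** *For vectors $X,Y$ in a real Hilbert space and $\Gamma\ge1$, the following are equivalent:*

1. $\|X\|^2\le\Gamma\|X-xY\|^2$ *for all real $x$;*
2. $\|xY\|^2\le\Gamma\|X-xY\|^2$ *for all real $x$;*
3. $\langle X,Y\rangle^2\le(1-1/\Gamma)\|X\|^2\|Y\|^2$.

▷ Each of the first two says that a quadratic in $x$ is non-negative. In both cases the discriminant condition is the third. □

Define
$$B_t=\sum_{j<t}\gamma^jR_j+\gamma^tb_t\quad(t<T),\qquad B_T=G,\qquad M_t=\mathbb E_tG,\qquad c_t=B_t-M_t .$$
Then $g_b=\sum_t(B_T-B_t)\psi_t$, $c_t=\gamma^t(b_t-V_t)$ for $t<T$, and $c_T=0$. Take $X=g_V-\nabla J$ and $Y=\sum_tc_t\psi_t$ in $L^2$. We have $g_b-\nabla J=X-Y$ and
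$$\|Y\|^2=\sum_t\mathbb E[c_t^2\operatorname{Tr}\Sigma_t]=\mathcal L(b)-\mathcal L(V).$$

▷ (Proposition 4.) Every $V+x(b-V)$ is a baseline, so Lemma 5 gives $2|\langle X,Y\rangle|\le\zeta(\|X\|^2+\|Y\|^2)$. This is the first claim. The second follows because $(1+\zeta)/(1-\zeta)=(1+\zeta)^2\Gamma$. For the last, $\|Y\|^2$ lies between $a$ and $\Lambda a$ times the unweighted excess loss. □

By Lemma 5, for $\Gamma\ge1$ the inequality $\operatorname{Var}(g_V)\le\Gamma\operatorname{Var}(g_b)$ for all $b$ is equivalent to
$$\sum_t\mathbb E[c_t^2\operatorname{Tr}\Sigma_t]\le\Gamma\operatorname{Var}(g_b)\quad\text{for all }b.\tag{1}$$
By density, it suffices to prove (1) for bounded $b$.

Put $Z_t=\sum_{j<t}\psi_j$ and
$$y_{t+1}=y_t+(B_{t+1}-B_t)Z_{t+1}.\tag{2}$$
Summation by parts gives $y_T=y_0+g_b$. Unless stated otherwise $y_0=-\nabla J$, so that $\mathbb E|y_T|^2=\operatorname{Var}(g_b)$.

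Let $\nu_t=\operatorname{Tr}\Sigma_t/r$, so that $\Sigma_t\preceq\nu_tI$. Under Assumption 2 we rescale the scores to have $1\le\nu_t\le\Lambda$.

If $\xi\sim N(0,\Sigma)$ with $\Sigma\preceq\nu I$ and $\operatorname{Tr}\Sigma=r\nu$, then for $x>0$ concavity of the logarithm gives
$$\mathbb Ee^{-x|z+\xi|^2/2}\le\det(I+x\Sigma)^{-1/2}\le(1+x\nu)^{-r/2}.$$
Integrating against $x^{q-1}dx$ with $0<q<r/2$ yields
$$\mathbb E|z+\xi|^{-2q}\le\nu^{-q}\,\mathbb E(\chi_r^2)^{-q}<\infty,\qquad \mathbb E|z+\xi|^{-2}\le\frac1{(r-2)\nu}\quad(r>2).\tag{3}$$

For Gaussian scores with $r\ge3$ we may therefore define
$$s_t=\frac{\langle y_t,Z_t\rangle}{|Z_t|^2},\qquad \hat s_t=\mathbb E_t\frac{\langle y_t,Z_{t+1}\rangle}{|Z_{t+1}|^2},\qquad e_t=s_t-\hat s_t,$$
with $s_0=\hat s_T=0$. By (2), $\mathbb E_t[B_{t+1}-B_t]=\mathbb E_ts_{t+1}-\hat s_t$. Summing from $t$ to $T-1$ gives
$$c_t=\hat s_t-P_t,\qquad P_t=\mathbb E_t\sum_{j=t+1}^Te_j.\tag{4}$$

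### 5.2 A Bellman Function

Fix a matrix $0\preceq\Sigma\preceq I$ of trace $r\ge3$. On functions of $z\ne0$ and $\beta\ge0$, consider
$$\mathcal A=\tfrac12\operatorname{Tr}(\Sigma\nabla_z^2)-(r+4\kappa)\partial_\beta .$$
Write $\rho=|z|^2$ and $\sigma=\langle z,\Sigma z\rangle/\rho\in[0,1]$. For a smooth weight $v(\rho,\beta)\in(0,1]$ put
$$k=\rho\,\partial_\rho v/v,\qquad \delta=\rho\,\mathcal Av/v .$$
Our main weight is $v_0=x^\kappa$ with $x=\rho/(\rho+\beta)$. It has $k=\kappa(1-x)\in[0,\kappa]$ and
$$\delta=r\kappa+4\kappa^2x-2\sigma\kappa(1-x)\big(1+x-\kappa(1-x)\big)\ge1+2\kappa(1+\kappa)x^2\ge1.\tag{5}$$
Here we replaced $\sigma$ by 1 and used the equation for $\kappa$.

Let $\Pi_z$ be the projection onto $z^\perp$. For a vector $y$ and scalars $c$, $q$ and $\alpha\in(0,1]$, set
$$s=\frac{\langle y,z\rangle}\rho,\qquad u=\Pi_zy,\qquad \omega=\frac{\langle u,\Sigma z\rangle}\rho,\qquad p=s-c,$$
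$$F=v|u|^2,\qquad \Psi(z,\beta,y,c)=F+\alpha v\rho p^2,\qquad f_q=F+2qp-\frac{q^2}{\alpha v\rho}.$$
We use three immediate properties.

- $0\le\Psi\le|y-cz|^2$, and $\Psi$ is convex in $c$.
- $\Psi$ is unchanged by $(y,c)\mapsto(y+dz,c+d)$ for any scalar $d$.
- $\Psi-f_q=(\alpha v\rho p-q)^2/(\alpha v\rho)$. Thus $f_q\le\Psi$, and $f_q$ *touches* $\Psi$ where $q=\alpha v\rho p$.

**Lemma 6.** *Suppose $\delta\ge1$ and $0\le k\le k_0\le\frac12$. Let $\mathcal A$ act with $y,c,q$ held fixed.*

*(a) We have $\mathcal AF\ge v(s^2+\omega^2)/3$.*

*(b) Suppose $\alpha_0:=1-(1+2k_0)^2/(r-2)>0$, and put*
$$\alpha=\min(\alpha_0,1-k_0^3),\qquad \varepsilon=\frac{\alpha\alpha_0}{(r-2)^{-1}+(1-\alpha_0)^2}.$$
*At a touching point, $\mathcal Af_q\ge(\delta-1)\Psi/\rho+\varepsilon vc^2$.*

▷ Put $z'=z+\xi$. Since $y=u-s\xi+sz'$, up to terms of third order in $\xi$,
$$|\Pi_{z'}y|^2=|u|^2-2s\langle u,\xi\rangle+s^2|\xi|^2-\frac{\langle u-sz,\xi\rangle^2}\rho,$$
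$$\frac{\langle y,z'\rangle}{|z'|^2}=s+\frac{\langle u-sz,\xi\rangle-s|\xi|^2}\rho-\frac{2\langle u-sz,\xi\rangle\langle z,\xi\rangle}{\rho^2}.$$
Let $N=\langle u,(I-\Sigma)u\rangle/\rho$. Using $\nabla_zv=2kvz/\rho$, we obtain
$$\begin{aligned}
\mathcal AF/v&=(\delta-1)|u|^2/\rho+N+2(1-2k)s\omega+(r-\sigma)s^2,\\
\rho\,\mathcal As&=-(r-2\sigma)s-2\omega,\\
v\rho^2\,\mathcal A\big(1/(v\rho)\big)&=-\delta-r+4\sigma(1+k+k^2).
\end{aligned}$$
Since $u\perp z$, Cauchy–Schwarz for the form $I-\Sigma$ gives $\omega^2\le N(1-\sigma)$. Hence $\mathcal AF/v\ge\omega^2-2|s\omega|+2s^2$, which implies (a).

For (b), the three identities give, at $q=\alpha v\rho p$,
$$\begin{aligned}\frac{\mathcal Af_q-(\delta-1)\Psi/\rho}v={}&N+2\omega\big((1-2k)s-2\alpha p\big)+(r-\sigma)s^2\\&-2\alpha(r-2\sigma)ps+\alpha\big(r+1-4\sigma(1+k+k^2)\big)p^2 .\end{aligned}$$
The first two terms sum to at least $-(1-\sigma)((1-2k)s-2\alpha p)^2$. After this substitution the right side equals $Q+4(1-\sigma)Q'$, where
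$$Q=(r-1)s^2-2\alpha(r-2)ps+\alpha\big(r-2-(1+2k)^2\big)p^2,$$
$$Q'=k(1-k)\Big(s-\frac{\alpha p}{1-k}\Big)^2+\frac{\alpha(1-k^3-\alpha)}{1-k}\,p^2\ge0 .$$
Since $\alpha\le\alpha_0$ and $k\le k_0$,
$$Q\ge\frac\alpha{\alpha_0}\big(s^2+(r-2)(s-\alpha_0p)^2\big)\ge\varepsilon c^2 .$$
The last step is Cauchy–Schwarz applied to $\alpha_0c=(s-\alpha_0p)-(1-\alpha_0)s$. □

We evaluate $\Psi$ along the trajectory, with the clock $\beta_{t+1}=\beta_t-(r+4\kappa)\nu_t$. Write $\Psi_t=\Psi(Z_t,\beta_t,y_t,c_t)$, and set $\Psi_0=0$ if $Z_0=0$. By (2) and the properties above,
$$\Psi_{t+1}=\Psi(Z_{t+1},\beta_{t+1},y_t,B_t-M_{t+1}),\qquad \mathbb E_t[B_t-M_{t+1}]=c_t,\qquad \Psi_T\le|y_T|^2.\tag{6}$$

### 5.3 Proof of Theorem 1

▷ Take $v=v_0$, $k_0=\kappa$ and $\beta_0=(r+4\kappa)\Lambda T$. For $r\ge5$ we have $\kappa<0.281$, so $\alpha_0>0$. Also $1-\alpha_0\ge1/(r-2)\ge\kappa^3$. Hence $\alpha=\alpha_0$ and
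$$\varepsilon=\frac{\big(r-2-(1+2\kappa)^2\big)^2}{r-2+(1+2\kappa)^4}.$$

Condition on $\mathcal F_t$ and realize the step by a Brownian motion $W$:
$$Z^\tau=Z_t+\Sigma_t^{1/2}W_\tau,\qquad \beta^\tau=\beta_t-(r+4\kappa)\nu_t\tau,\qquad 0\le\tau\le1 .$$
Since $\Sigma_t$ has rank at least two, almost surely $Z^\tau\ne0$ for all $\tau>0$.

By convexity, replacing $B_t-M_{t+1}$ in (6) by its conditional mean given $\psi_t$ can only decrease $\mathbb E_t\Psi_{t+1}$. Let $c^\tau$ be the bounded continuous Brownian martingale that ends at this conditional mean. It starts at $c_t$.

Apply Itô's formula to $\Psi(Z^\tau,\beta^\tau,y_t,c^\tau)$. At each point, $\Psi$ and the touching $f_q$ have equal first derivatives. The Hessian of $\Psi$ in $(z,c)$ dominates that of $f_q$, and all second derivatives of $f_q$ involving $c$ vanish. Lemma 6(b), with $\Sigma=\Sigma_t/\nu_t$, therefore bounds the drift below by $\varepsilon\nu_tv^\tau(c^\tau)^2$, where $v^\tau=v(|Z^\tau|^2,\beta^\tau)$.

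The process is dominated by the integrable variable $\sup_\tau|y_t-c^\tau Z^\tau|^2$. Localization and then Cauchy–Schwarz give
$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge\varepsilon\nu_t\int_0^1\mathbb E_t\big[v^\tau(c^\tau)^2\big]d\tau\ge\varepsilon\nu_tc_t^2\int_0^1\frac{d\tau}{\mathbb E_t[1/v^\tau]}.$$
For $t=0$, start at a time $\tau_0>0$, use $\Psi\ge0$ and let $\tau_0\to0$.

By Jensen's inequality, (3) and $\nu_t\ge1$,
$$\mathbb E_t[1/v^\tau]\le\Big(1+\frac{\beta^\tau}{(r-2)\nu_t\tau}\Big)^\kappa\le\Big(\frac{(r+4\kappa)\Lambda T}{(r-2)\tau}\Big)^\kappa .$$
Integrate in $\tau$, sum over $t$ and use (6). Since $\operatorname{Tr}\Sigma_t=r\nu_t$, we obtain (1) with $\Gamma=C_r(\Lambda T)^\kappa$. □

### 5.4 Proof of Theorem 2

The upper bound for $m\ge5$ is Theorem 1.

#### 5.4.1 Upper Bounds in Dimensions 3 and 4

▷ Let $r\in\{3,4\}$, $\nu_t=1$, $v=v_0$ and $\beta_t=(r+4\kappa)(T-t)$. Put $H=\sqrt T$ if $r=3$, and $H=2+\log T$ if $r=4$. We prove (1) with $\Gamma\lesssim T^\kappa H$. This suffices because $\kappa(3)=\frac12$ and $\kappa(4)=\frac{\sqrt3-1}2$.

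Let $F_t$ be $F$ evaluated at $(Z_t,\beta_t,y_t)$, with $F_0=0$. Put $\Delta_t=\mathbb E_tF_{t+1}-F_t$ for $t<T$, and $\Delta_T=s_T^2|Z_T|^2$. Then $\sum_{t\le T}\mathbb E\Delta_t=\mathbb E|y_T|^2$. The Brownian interpolation of Section 5.3 and Lemma 6(a) give
$$\Delta_t\ge\frac13\int_0^1\mathbb E_t\big[v^\tau\big((s^\tau)^2+(\omega^\tau)^2\big)\big]d\tau\qquad(t<T).\tag{7}$$

**One-step estimates.** Fix $t<T$ and write $z=Z_t$, $y=y_t$, $w=1+\rho$ and $\bar v=\min(1,w/T)^\kappa$. A superscript $\tau$ means evaluation at $Z^\tau$, and a prime means $\tau=1$. We use the following facts.

- Everywhere, $v\gtrsim(\rho/w)^\kappa\bar v\ge(\rho/w)^2\bar v$.
- The ratios $w^\tau/w$ and $\bar v^\tau/\bar v$, and their inverses, are at most $2(1+|Z^\tau-z|^2)$. So they have bounded moments of every order.
- For $\tau\ge\frac12$, the ratio $w^\tau/\rho^\tau$ is bounded in $L^{4/3}$, by (3).

Let $\ell^2=\langle y,z\rangle^2+\langle y,\Sigma_ty\rangle$. For $\tau\ge\frac12$, each $L^q$ norm of the Gaussian variable $\langle y,Z^\tau\rangle$ is comparable to $\ell$. By (7) and Cauchy–Schwarz,
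$$\Delta_t\gtrsim\int_{1/2}^1\frac{(\mathbb E_t|\langle y,Z^\tau\rangle|)^2}{\mathbb E_t[(w^\tau)^2/\bar v^\tau]}\,d\tau\gtrsim\frac{\bar v\ell^2}{w^2}.\tag{8}$$
Hölder's inequality gives $|\hat s_t|\lesssim\ell/w$, so
$$\hat s_t^2\lesssim T^\kappa\Delta_t.\tag{9}$$

Now let $t\ge1$. We claim that
$$\rho s_t^2\lesssim w\Delta_t/\bar v.\tag{10}$$
If $|z|$ exceeds a fixed positive constant, this follows from (8). For $|z|\le1$, put $n=T-t$. We have $v'\gtrsim n^{-\kappa}\rho'/w'$ and $\rho'|\Pi_{Z'}y|^2=|y|^2|\Pi_yZ'|^2$. Moreover $\mathbb E_t|\Pi_yZ'|^2\ge r-1$, so by Cauchy–Schwarz
$$\mathbb E_t\frac{|\Pi_yZ'|^2}{w'}\ge\frac{(r-1)^2}{\mathbb E_t(w')^2}\gtrsim1 .$$
Thus $\mathbb E_tF_{t+1}\gtrsim n^{-\kappa}|y|^2$, while $F_t\le\rho^\kappa n^{-\kappa}|y|^2$. For small enough $|z|$ we get $\Delta_t\gtrsim T^{-\kappa}|y|^2$, which proves (10).

Using $1/\rho=1/w+1/(\rho w)$, split
$$e_t=\Big(\frac{\langle y,z\rangle}w-\mathbb E_t\frac{\langle y,Z'\rangle}{w'}\Big)+\frac{s_t}w-\mathbb E_t\frac{\langle y,Z'\rangle}{\rho'w'}.$$
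The Itô drift of $\langle y,z\rangle/w$ is
$$\frac\rho{w^2}\Big[s\Big(\frac{4\sigma\rho}w-r-2\sigma\Big)-2\omega\Big].$$
By (7) and Cauchy–Schwarz, the square of the first term of $e_t$ is therefore $\lesssim\Delta_t/(\bar vw^2)$. The second term is controlled by (10). The third is $O(\ell/w^2)$ by Hölder's inequality, so it is controlled by (8). Altogether, for $1\le t<T$,
$$e_t^2\lesssim T^\kappa\varphi_t\Delta_t,\qquad \varphi_t:=\frac{w^{-\kappa}+T^{-\kappa}}{\rho w}.\tag{11}$$
The same bound holds at $t=T$ with $\varphi_T:=|Z_T|^{-2}$.

**A Hardy inequality for $P_t$.** Put $a=r/2-1$. Put $\eta=\frac14$ if $r=3$, and $\eta=1/H$ if $r=4$. Define
$$h(t,z)=6w^{-a}-w^{-1-\kappa}+T^{-\eta}w^{\eta-a}+T^{-a}(2-t/T).$$
Then $5w^{-a}\le h\le9\max(w^{-a},T^{-a})$.

With $\tilde\sigma=\sigma\rho/w\in[0,1]$, the drift of $w^{-j}$ is $-j\,(r-2(j+1)\tilde\sigma)\,w^{-j-1}$. The first two terms of $h$ therefore have drift
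$$-6ar(1-\tilde\sigma)w^{-a-1}+(1+\kappa)\big[(4+2\kappa)(1-\tilde\sigma)-(4+2\kappa-r)\big]w^{-2-\kappa}\le-w^{-2-\kappa}.$$
Here we used $6ar\ge9>(1+\kappa)(4+2\kappa)$ and $(1+\kappa)(4+2\kappa-r)\ge1$. So the full drift of $h$ is at most $-U(w)/2$, where
$$U(w)=w^{-2-\kappa}+\eta T^{-\eta}w^{\eta-a-1}+T^{-a-1}\gtrsim w^{-2-\kappa}+T^{-2}+h^2/H .$$
For the term $h^2/H$, use the middle summand when $w\le T$ and the last one when $w>T$.

The function $U$ is decreasing and $U(10w)\gtrsim U(w)$. Also $w^\tau\le10w$ with probability at least $\frac12$, by Markov's inequality. Hence $h_t=h(t,Z_t)$ satisfies $h_t-\mathbb E_th_{t+1}\gtrsim U(w)$.

By Hölder's inequality, $\mathbb E_t\varphi_{t+1}\lesssim w^{-2-\kappa}+T^{-2}$ for $t<T-1$, and $\mathbb E_{T-1}\varphi_T\lesssim1/w$. Redefine $h_T=0$. For a small absolute constant $\epsilon>0$ and all $t<T$ we get
$$\mathbb E_t[\epsilon\varphi_{t+1}+h_{t+1}]\le h_t-\epsilon h_t^2/H .$$
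Apply Cauchy–Schwarz to $P_t=\mathbb E_t[e_{t+1}+P_{t+1}]$. With the convention $P_T^2/h_T=0$,
$$\frac{P_t^2}{h_t}+\frac\epsilon HP_t^2\le\frac{P_t^2}{h_t-\epsilon h_t^2/H}\le\mathbb E_t\Big[\frac{e_{t+1}^2}{\epsilon\varphi_{t+1}}+\frac{P_{t+1}^2}{h_{t+1}}\Big].$$
Summing and using (11) gives $\sum_t\mathbb EP_t^2\lesssim T^\kappa H\,\mathbb E|y_T|^2$. Together with (4) and (9), this proves (1). □

#### 5.4.2 Decay of Iterated Projections

Let $m\ge3$ and $\kappa=\kappa(m)$. Take $\xi\sim N(0,I_m)$ and a vector $z$ with first coordinate zero and $|z|^2=\rho$. Define
$$\mathcal Qf(\rho)=\mathbb E\Big[\Big(1-\frac{\xi_1^2}{|z+\xi|^2}\Big)f(|z+\xi|^2)\Big],\qquad K_n=\mathcal Q^n1 .$$

**Lemma 7.** *For $n\ge1$ and $\rho>0$,*
$$K_n(\rho)\le\frac{\rho^\kappa+\rho^{\kappa-1}+Cm^{\kappa-1}}{((m-2)n)^\kappa}.$$

▷ We have $\frac12\Delta|z|^{2\kappa}=|z|^{2\kappa-2}$. The right side is superharmonic because $0<2-2\kappa\le m-2$. Hence $\mathbb E|z+\xi|^{2\kappa}\le\rho^\kappa+\rho^{\kappa-1}$.

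Jensen's inequality for the probability measure $\xi_1^2\,d\mathbb P$ gives $\mathbb E[\xi_1^2|z+\xi|^{2\kappa-2}]\ge(\rho+m+2)^{\kappa-1}$. So $f(\rho)=\rho^\kappa$ satisfies
$$\mathcal Qf-f\le\rho^{\kappa-1}\min\Big(1,\frac{m+2}\rho\Big)\le(m+2)^{3/4}\rho^{\kappa-7/4}.$$
The operator $\mathcal Q$ is dominated by the Gaussian transition operator. Since $\frac54\le\frac74-\kappa<\frac m2$, (3) gives $\mathbb E|z+\sqrt j\,\xi|^{2\kappa-7/2}\lesssim(mj)^{\kappa-7/4}$. This is summable over $j\ge1$, so
$$\mathcal Q^nf\le\rho^\kappa+\rho^{\kappa-1}+Cm^{\kappa-1}.$$

Next write $|z+\xi|^2=\xi_1^2+\chi^2_{m-1+2N}$, where $N$ is Poisson with mean $\rho/2$. Given $N$, the ratio $\xi_1^2/|z+\xi|^2$ is independent of $|z+\xi|^2$ and has mean $1/(m+2N)$. Therefore
$$\mathcal Q^nf(\rho)=\mathbb E\Big[f(\rho_n)\prod_{j<n}\Big(1-\frac1{m+2N_j}\Big)\Big]$$
for the chain $\rho_0=\rho$, $N_j\sim\text{Poisson}(\rho_j/2)$, $\rho_{j+1}\sim\chi^2_{m+2N_j}$. The same formula with $1$ in place of $f$ gives $K_n$.

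Both transitions are stochastically increasing. By the quantile construction, $f(\rho_n)$ and the product are increasing functions of independent uniform variables. Harris's inequality [14] says that such functions are non-negatively correlated. Thus $\mathcal Q^nf\ge K_n\,\mathbb E\rho_n^\kappa$.

Finally, $\rho_n$ has the law of $|z+\sqrt n\,\xi|^2$. Jensen's inequality and (3) give $\mathbb E\rho_n^\kappa\ge((m-2)n)^\kappa$. □

#### 5.4.3 Lower Bounds

▷ Use the policy $N(\theta,I_m)$ at $\theta=0$, so that $\psi_t=A_t$. By (1), it suffices to bound $\|Y\|^2/\operatorname{Var}(g_b)$ from below. The baselines $V+x(b-V)$ in Lemma 5 are state-dependent whenever $b$ is.

**Dimensions 1 and 2.** Pay $G=|A_0|^{-2}\mathbf 1\{\epsilon<|A_0|<1\}$ at the first step and nothing afterwards. For $b=0$ we have $\operatorname{Var}(g_b)\le\mathbb EG$ and $\|Y\|^2=m(\mathbb EG)^2$. As $\epsilon\to0$, $\mathbb EG\to\infty$. Rescaling the reward does not change the ratio.

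**Construction for $m\ge3$.** Prescribe bounded functions $s_t=s_t(Z_t)$ with $s_0=s_T=0$. Start from $y_0=0$ and $B_0=0$, and put
$$B_{t+1}=B_t+s_{t+1}-\frac{\langle y_t,Z_{t+1}\rangle}{|Z_{t+1}|^2}.$$
By (2), $y_{t+1}=\Pi_{Z_{t+1}}y_t+s_{t+1}Z_{t+1}$.

Take $(t,Z_t,y_t,B_t)$ as the state. Pay only at the last step, with discounted reward $G=B_T$, and use the baseline $b_t=\gamma^{-t}B_t$. Then $g_b=y_T$.

All $B_t$ lie in $L^{5/2}$. Truncating them at a level tending to infinity therefore changes $g_b$ and $Y$ by $o(1)$ in $L^2$. A common affine change of the truncated $B_t$ then puts the reward in $[0,1]$ and preserves the ratio. So we may compute without truncation.

Write $y_t=u_t+s_tZ_t$ with $u_t\perp Z_t$. Reflecting $\psi_t$ in the direction $u_t$ preserves its law, $|Z_{t+1}|$ and $\langle Z_t,Z_{t+1}\rangle$. It changes the sign of $\langle u_t,Z_{t+1}\rangle$. Cross terms therefore vanish, and
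$$\mathbb E_t\big[K_n(|Z_{t+1}|^2)|u_{t+1}|^2\big]=K_{n+1}(|Z_t|^2)|u_t|^2+s_t^2\,\mathbb E_t\big[K_n(|Z_{t+1}|^2)|\Pi_{Z_{t+1}}Z_t|^2\big].$$
Iterating gives
$$\operatorname{Var}(g_b)\le\mathbb E|y_T|^2=\sum_{t=1}^{T-1}\mathbb E\big[s_t^2\,|\Pi_{Z_{t+1}}Z_t|^2K_{T-t-1}(|Z_{t+1}|^2)\big].\tag{12}$$
The same symmetry gives $e_t=s_t\mu(Z_t)$, where by Gaussian integration by parts
$$\mu(z):=\mathbb E\frac{\langle\xi,z+\xi\rangle}{|z+\xi|^2}=(m-2)\,\mathbb E|z+\xi|^{-2}>0 .$$
Hence (4) becomes
$$c_t=s_t-\mathbb E_t\sum_{j\ge t}s_j\mu(Z_j).\tag{13}$$

**Dimensions $m\ge5$.** For $T\le2$ the claim follows from $\Gamma_m(T)\ge1$. For $T\ge3$ take $s_1=1$ and all other $s_t=0$.

Since $\mathbb E\mu(Z_1)=\frac12$, (13) gives $c_0=-\frac12$ and $\mathbb Ec_1=\frac12$. Thus $\|Y\|^2\ge m/2$. Given $Z_2$, the mean of $|\Pi_{Z_2}Z_1|^2$ is $(m-1)/2$. By (12), Lemma 7 and (3),
$$\operatorname{Var}(g_b)\le\frac m2\cdot\frac{(2m)^\kappa+Cm^{\kappa-1}}{((m-2)(T-2))^\kappa}\le\frac m2\Big(1+\frac Cm\Big)\Big(\frac{18}T\Big)^\kappa .$$
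Since $\kappa<1/(m-2)$, this proves $\Gamma_m(T)\ge e^{-C/m}T^\kappa$.

**Dimensions 3 and 4.** We may assume that $T$ is large. Put $n=\lfloor(T-1)/5\rfloor$ and $s_t=\mathbf 1\{n\le t\le4n,\ |Z_t|\le1\}$. By (12) and Lemma 7,
$$\operatorname{Var}(g_b)\lesssim n^{1-m/2-\kappa}.$$

Suppose $n\le t\le2n$ and $1<\rho=|Z_t|^2\le n$. For each integer $j\in[\rho,2\rho]$, the conditional probability that $|Z_{t+j}|\le1$ is $\gtrsim\rho^{-m/2}$. Since $\mu\gtrsim1$ on the unit ball, (13) gives $-c_t\gtrsim|Z_t|^{2-m}$. The density of $Z_t$ is $\gtrsim n^{-m/2}$ on this region, so
$$\|Y\|^2\gtrsim n^{1-m/2}\int_1^{\sqrt n}x^{3-m}\,dx .$$
The ratio is $\gtrsim T$ for $m=3$ and $\gtrsim T^\kappa\log T$ for $m=4$. □

### 5.5 Proof of Theorem 3

▷ Add one coordinate, equal to $0$ for each $\psi_t$ and to $\sqrt\lambda$ for each $Z_t$. Run (2) from $y_0=(-\nabla J,\sqrt\lambda(B_0-\mathbb EG))$. Then $|Z_t|^2\ge\lambda$ and
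$$\mathbb E|y_T|^2=\operatorname{Var}(g_b)+\lambda\operatorname{Var}(G).$$
Assumption 3 and Hölder's inequality give $\operatorname{Tr}\Sigma_t\le L^2$ and $\mathbb E_t|\psi_t|^3\le L\operatorname{Tr}\Sigma_t$. Steps with $\Sigma_t=0$ satisfy $\mathbb E_t\Psi_{t+1}\ge\Psi_t$ by convexity, so we consider only the others.

**The weight.** Let $K\ge1$ be an absolute constant to be chosen, and assume for now that $\sqrt\lambda\ge50KL$. Take
$$\beta_0=(1+4\kappa/r)\,\mathcal I,\qquad v=v_0\,e^{-KL/|z|}.$$
Put $j=KL/(2|z|)\le\frac1{100}$. The exponential factor adds $j$ to $k$. It adds $rj+\sigma(2j^2-3j)$ and a non-negative cross term to $\delta$. By (5),
$$\delta\ge1+(r-3)j .$$
Lemma 6(b) applies with $k_0=\kappa+KL/(2\sqrt\lambda)<0.291$. Its constants satisfy $\alpha\ge0.16$ and $r/\varepsilon\le1+C/r+CKL/\sqrt\lambda$.

**Taylor expansion.** Condition on $\mathcal F_t$, write $z=Z_t$, and let $f_q$ touch $\Psi$ at the current point. The function $f_q$ depends on $c$ only through the term $-2qc$. So (6) gives
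$$\mathbb E_t\Psi_{t+1}\ge\mathbb E_tf_q(z+\psi_t,\beta_{t+1},y_t,c_t).$$
Put $\mathcal S=v(|y_t|^2+\rho p^2)$, evaluated at the current point. Then $\mathcal S\lesssim\Psi_t+v\rho c_t^2$.

Consider points $z+\xi$ with $|\xi|\le|z|/2$, where $\xi$ has last coordinate zero, and $\beta\in[\beta_{t+1},\beta_t]$. There $v$ is comparable to its current value, since $\beta_t-\beta_{t+1}\le2\operatorname{Tr}\Sigma_t\le\rho$. Direct differentiation gives, in operator norm,
$$\|\nabla_z^i\partial_\beta^lf_q\|\lesssim\mathcal S|z|^{-i-2l}\qquad(1\le i+l\le3).$$
The constants do not depend on $K$, because $KL/\sqrt\lambda\le\frac1{50}$.

For $|\xi|>|z|/2$ we use $|z+\xi|^2\ge\lambda$. The three non-constant terms of $f_q$ at $z+\xi$ are bounded by constant multiples of $\mathcal S(|\xi|^2/\rho)^\kappa$, $\mathcal S(\rho/\lambda)^{1/2}$ and $\mathcal S(\rho/\lambda)^{3/2}$ respectively. In both ranges, the remainder of the second-order expansion in $z$ is therefore
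$$\lesssim\mathcal S\,\frac{|\xi|^3}{|z|^3}\Big(1+\frac{|\xi|^3}{\lambda^{3/2}}\Big).$$
At $\xi=\psi_t$ its mean is $\lesssim\mathcal SL\operatorname{Tr}\Sigma_t/|z|^3$. Expanding in $\beta$ adds an error $\lesssim\mathcal S(\operatorname{Tr}\Sigma_t)^2/\rho^2$, which obeys the same bound.

**Summation.** We have shown that, with $C_1$ independent of $K$,
$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge\nu_t\mathcal Af_q-\frac{C_1L\operatorname{Tr}\Sigma_t}{|z|^3}\big(\Psi_t+v\rho c_t^2\big).$$
For $r\ge5$ we have $\nu_t(\delta-1)/\rho\ge KL\operatorname{Tr}\Sigma_t/(5|z|^3)$. Choose $K=\max(1,5C_1)$. Lemma 6(b) then gives
$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge\Big(\frac\varepsilon r-\frac{C_1L}{\sqrt\lambda}\Big)v\,c_t^2\operatorname{Tr}\Sigma_t,\qquad v\ge\frac{e^{-KL/\sqrt\lambda}}{2^\kappa(1+\mathcal I/\lambda)^\kappa}.$$
For $\lambda\ge C_0L^2$ with a large absolute $C_0$, summing over $t$ yields $\|Y\|^2\le\Gamma\,\mathbb E|y_T|^2$, where $\Gamma$ is the factor in the theorem.

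Lemma 5, applied to $(X,\sqrt\lambda(G-\mathbb EG))$ and $(Y,0)$, turns this into the stated inequality. For $L^2\le\lambda<C_0L^2$, use the result at $C_0L^2$ and enlarge $C$. □
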